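# Limits of Quasi-Monte Carlo Simulation for Markov Chains That Move Several Coordinates at Once

Claude

*Autonomous unpublished manuscript*

**Summary.** The quasi-Monte Carlo method of El Haddad, Lécot and L'Ecuyer simulates $N$ copies of a Markov chain on an $s$-dimensional lattice and sorts them at each step. Under variation hypotheses on the transition matrix, its worst-case error per step is $O(N^{-1/(s+1)})$ if only one coordinate changes at a time. We show that this last condition cannot be dropped. One walk on $\mathbb Z^2$ satisfies the other hypotheses, yet for every $N$, point set and way of generating transitions, some initial states give an error of at least $1/8$ after one step. For chains that change at most $q$ coordinates and satisfy the variation hypotheses and, if $q\ge2$, a domination condition, the best worst-case exponent of the method is exactly $1/(qs+1)$. In particular, the original exponent is sharp.

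**Keywords.** Markov chains, quasi-Monte Carlo, discrepancy, lower bounds.

## 1 Introduction

The distribution of a Markov chain with many states is usually estimated by simulating $N$ copies of the chain. Array methods replace the independent random numbers of Monte Carlo (MC) simulation by a quasi-Monte Carlo (QMC) point set at each step. They sort the copies so that those in similar states receive evenly spread inputs.

Such a method was analyzed for one-dimensional states in [LT04] and randomized in [LLT08]. El Haddad, Lécot and L'Ecuyer [ELL08] extended it to discrete states of dimension $s$, and a continuous version followed [ELLN10]. For the randomized method with a Hilbert curve sort, a variance of $o(N^{-1})$ holds under regularity conditions [GC15]; see [HO26] for a recent account. The explicit rate for joint multidimensional updates in [DDPZ26] is conditional on the regularity of the set of inputs that lead into an orthant. All these results are upper bounds.

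The worst-case bound $O(N^{-1/(s+1)})$ of [ELL08] has two kinds of hypotheses. Certain transition probabilities must have bounded variation, and only one coordinate may change per step. The authors expected that the second restriction could be relaxed with only a notational cost. We determine what it costs.

- The restriction cannot simply be removed. For a walk on $\mathbb Z^2$ with two successors per state, which satisfies the other hypotheses, the worst-case error stays above a constant. For a suitable fixed initial distribution, convergence is arbitrarily slow. Every other deterministic sort, chosen before the chain, also has constant worst-case error on a walk of the same family (Proposition 2).
- Suppose that at most $q$ coordinates change, that the variation hypotheses hold, and that in joint moves each new coordinate has a law dominated by a fixed finite measure. With suitable parameters and scrambled nets, the expected worst-case error per step is $O((\log^3N/N)^{1/(qs+1)})$ (Proposition 1).
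- On this class, no choice of the parameters or the net gives a smaller order than $N^{-1/(qs+1)}$ (Proposition 3). The chain in this lower bound depends on $N$.

As in [ELL08], the worst case is taken over the initial states, which may be chosen after the points. We know of no earlier worst-case lower bound for this algorithm.

Section 2 recalls the method, and Section 3 gives the tools. The upper bounds are proved in Section 4, and the two examples that give the lower bounds are in Section 5.

## 2 The method

Let $\mathbf E=E_1\times\dots\times E_s$, where each $E_r$ is an interval of $\mathbb Z$. The chain has transition matrix $\mathcal P=(p(\mathbf i,\mathbf j))$ and distribution $\lambda_n=\lambda_0\mathcal P^n$ at step $n$. We approximate $\lambda_n$ by the empirical distribution $\widehat\lambda_n$ of a list $\Xi_n$ of $N=b^m$ states, with $b\ge2$ and $m\ge1$. Logarithms are in base 2.

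**Generating a transition.** A *layout* gives, for each $\mathbf i$, disjoint intervals $[\alpha,\beta)\subseteq[0,1)$ of lengths $p(\mathbf i,\mathbf j)$, one for each successor $\mathbf j$. We write $\mathbf j(\mathbf i,u)$ for the successor whose interval contains $u$. With infinitely many successors a null set may be left uncovered, and its points are also assigned to successors.

**Sorting the states.** A *splitting* is a factorization $N=N_1\cdots N_s$ into powers of $b$. The *labels* are the integer vectors $\mathbf k$ with $0\le k_r<N_r$. A family $(\mathbf i_{\mathbf k})$ is *sorted* if
$$k_1=l_1,\ \dots,\ k_{r-1}=l_{r-1},\ k_r<l_r\quad\Longrightarrow\quad i_{\mathbf k,r}\le i_{\mathbf l,r}.$$
Before each step the states are labeled in this way, with some rule for ties. This is the *batch sort*.

**Advancing the states.** A $(t,m,s)$-net in base $b$ has exactly $b^t$ points in every $b$-adic box of volume $b^{t-m}$ in $[0,1)^s$ [Nie92]. Call a $(t,m,s+1)$-net *admissible* if its first $s$ coordinates form a $(0,m,s)$-net. It then has one point above each box $\prod_r[k_r/N_r,(k_r+1)/N_r)$. Let $u_{\mathbf k}$ be the last coordinate of that point.

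Step $n$ uses an admissible net $Y_n$ and moves $\mathbf i_{\mathbf k}$ to $\mathbf j(\mathbf i_{\mathbf k},u_{\mathbf k})$. In [ELL08], the $Y_n$ are successive parts of a $(t,s+1)$-sequence.

A *column* consists of the $N_s$ labels with given $k_1,\dots,k_{s-1}$. For a power $M\le N_s$ of $b$, each column splits into *blocks* of $M$ consecutive labels. For such a block $J$ and a set $W\subseteq[0,1]$ of measure $|W|$, put
$$Z_J(W)=\#\{\mathbf k\in J:u_{\mathbf k}\in W\}-M|W|.$$
If $M\ge b^t$, each $b$-adic interval of length $b^t/M$ contains exactly $b^t$ of these $u_{\mathbf k}$. Hence
$$|Z_J(W)|\le2b^t\quad\text{for every interval }W, \tag{1}$$
which is trivially true for $M<b^t$ as well.

A *scrambled* net is obtained by applying Owen's nested uniform scrambling [Owe95] to the last coordinate of an admissible net. It is almost surely admissible. Given the permutations of the first $\ell$ digits, each $u_{\mathbf k}$ is uniform in its $b$-adic interval of length $b^{-\ell}$, and the groups of values in different intervals are independent.

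## 3 Discrepancies, variations and runs

**The error of one step.** For $\mathbf h\in(\mathbb Z\cup\{\infty\})^s$, define the *orthant* $F_{\mathbf h}=\{\mathbf i\in\mathbf E:i_r<h_r\text{ for all }r\}$. The star discrepancy is
$$D^*(\Xi_n,\lambda_n)=\sup_{\mathbf h}|\widehat\lambda_n(F_{\mathbf h})-\lambda_n(F_{\mathbf h})|.$$
On $\mathbb Z^s$, infinite thresholds do not change this supremum. The *worst-case error* of a step driven by $Y$ is
$$\varepsilon(Y)=\sup_{\Xi_0}D^*(\Xi_1,\widehat\lambda_0\mathcal P).$$
Thus $\varepsilon(Y)$ measures the error after one step when the initial error is zero.

**Variation.** For $f:\mathbf E\to\mathbb R$, let $V^*(f)$ be the least value of $\sum|a_{\mathbf h}|$ among the expansions
$$f=a_0+\sum_{\mathbf h}a_{\mathbf h}\chi_{F_{\mathbf h}}. \tag{2}$$
By summation by parts, this is the upper Hardy–Krause variation of [ELL08], and the optimal coefficients are the signed mixed differences of $f$. From (2) we get $|\widehat\lambda_nf-\lambda_nf|\le V^*(f)D^*(\Xi_n,\lambda_n)$.

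Put $\gamma=\sum_{r<s}1/N_r$. For a sorted family, let $Q_J$ be the smallest box containing the states with labels in $J$. Our first lemma is a form of Lemma 3 of [ELL08], which goes back to [Lec96].

**Lemma 1.** *The oscillation of $f$ on $Q_J$, averaged over the blocks of size $M$, is at most $V^*(f)(\gamma+M/N_s)$.*

*Proof.* By (2), we may take $f=\chi_{F_{\mathbf h}}$. If $f$ is not constant on $Q_J$, then for some $r$ the block has a state with $i_r<h_r$ and one with $i_r\ge h_r$. For $r<s$ and given $k_1,\dots,k_{r-1}$, this occurs for at most one value of $k_r$. For $r=s$, it occurs for at most one block per column. ∎

**Lemma 2.** *Let $\nu$ be a measure of mass at most $A$ on $E_r$, and let $w\ge1$ be an integer. Then $E_r$ splits into at most $2w$ intervals, called cells, each of which is a single point or has mass at most $A/w$.*

*Proof.* For $1\le\ell<w$, make a cell of the least $g$ with $\nu((-\infty,g])>\ell A/w$, if there is one. Each remaining gap has mass at most $A/w$. ∎

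**Unions of intervals.** For sets $U(\mathbf i)\subseteq[0,1]$, define
$$\Delta(U)=\sup\left|\frac1N\sum_{\mathbf k}\chi_F(\mathbf i_{\mathbf k})\Big(\chi_{U(\mathbf i_{\mathbf k})}(u_{\mathbf k})-|U(\mathbf i_{\mathbf k})|\Big)\right|, \tag{3}$$
where the supremum is over all sorted families and all orthants $F$. Part (a) below follows the argument of [ELL08]. Part (b) uses chaining, a standard device in discrepancy theory (see [Ait11]).

**Lemma 3.** *Let $U(\mathbf i)$ be a union of $L$ intervals with endpoints $\alpha_\ell(\mathbf i)\le\beta_\ell(\mathbf i)$, included or not, where $V^*(\alpha_\ell),V^*(\beta_\ell)\le B$. There is a constant $C=C(s,b,t,B)$ such that:*

*(a) for every admissible net, $\Delta(U)\le CL(\gamma+N_s^{-1/2})$;*

*(b) for a scrambled net, with probability at least $1-N^{-s-1}$,*
$$\Delta(U)\le C\Big(L\gamma+\sqrt{L\log^3N/N_s}\Big).$$

*Proof.* Since $\Delta(U)\le1$, we may assume that $N_s\ge b^{2t}L$.

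We first reduce to a small family of sets. Give $g\in E_r$ the mass $\sum|a_{\mathbf h}|$, summed over the terms with $h_r=g$ in the optimal expansions of all $2L$ endpoints. Lemma 2 with $w=LN$ gives at most $2N^2$ cells per axis. The function $\chi_{F_{\mathbf h}}$ is constant on a product of cells unless, for some $r$, the $r$th cell contains both $h_r-1$ and $h_r$. Hence each endpoint oscillates by at most $2sB/N$ on each product of cells.

Fix a sorted family and an orthant $F$. Let $\widetilde Q_J$ be the union of the products of cells that meet $Q_J$. With extrema taken over $\widetilde Q_J$, put
$$U_J^+=\bigcup_\ell[\inf\alpha_\ell,\sup\beta_\ell],\qquad U_J^-=\bigcup_\ell(\sup\alpha_\ell,\inf\beta_\ell).$$
Replace $U_J^+$ by $\emptyset$ if $Q_J\cap F=\emptyset$, and replace $U_J^-$ by $\emptyset$ unless $Q_J\subseteq F$. For $J\subseteq J'$ we have
$$U_{J'}^-\subseteq U_J^-\subseteq U_J^+\subseteq U_{J'}^+. \tag{4}$$
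There are at most $(2N^2)^{2s}$ possible boxes $\widetilde Q_J$. So the sets $U_J^\pm$ and their pairwise differences belong to a family $\mathcal W$ of at most $N^C$ sets, which does not depend on the states, $F$ or the net.

The measure of $U_J^+\setminus U_J^-$ is at most the oscillation of $\chi_F$ on $Q_J$ plus the oscillations of the endpoints on $\widetilde Q_J$. By Lemma 1, its average $\omega_M$ over the blocks of size $M$ satisfies
$$\omega_M\le CL(\gamma+M/N_s). \tag{5}$$
Put $e_M^\pm=N^{-1}\sum_{\#J=M}Z_J(U_J^\pm)$. The signed expression in (3) lies between $e_M^--\omega_M$ and $e_M^++\omega_M$. By (1), $|e_M^\pm|\le2b^tL/M$. Taking $M$ within a factor $b$ of $\sqrt{N_s}$ proves (a).

For (b), let $J$ have size $M\ge b^t$, and condition on the permutations of the first $\log_bM-t$ digits. Then $Z_J(W)$ is a sum of independent centered variables bounded by $b^t$, with total variance at most $v=b^tM|W|$. Bernstein's inequality gives
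$$\mathbb P\big[|Z_J(W)|>\sqrt{2vx}+b^tx\big]\le2e^{-x}.$$
There are at most $2N$ blocks. Writing $\Lambda=\log N$, we therefore have, with probability at least $1-N^{-s-1}$,
$$|Z_J(W)|\le C\big(\sqrt{M|W|\Lambda}+\Lambda\big)\quad\text{for all such }J\text{ and all }W\in\mathcal W. \tag{6}$$

Assume (6). For $M<N_s$, let $J'$ be the block of size $bM$ containing $J$. By (4), $U_J^\pm$ and $U_{J'}^\pm$ are nested and differ by a subset of $U_{J'}^+\setminus U_{J'}^-$. Since $Z_{J'}=\sum_{J\subset J'}Z_J$, the Cauchy–Schwarz inequality and (5) give
$$|e_M^\pm-e_{bM}^\pm|\le C\left(\sqrt{\frac{\omega_{bM}\Lambda}M}+\frac\Lambda M\right)\le C'\left(\sqrt{\frac{L\gamma\Lambda}M}+\sqrt{\frac{L\Lambda}{N_s}}+\frac\Lambda M\right).$$
By (6), the last expression with $M=N_s$ also bounds $|e_{N_s}^\pm|$.

Let $M_0\ge b^t$ be the largest power of $b$ not exceeding $\sqrt{N_s/L}$. Sum over the powers $M$ from $M_0$ to $N_s$, and use $\sqrt{L\gamma\Lambda/M_0}\le L\gamma+\Lambda/M_0$. This bounds $|e_{M_0}^\pm|+\omega_{M_0}$ by $C(L\gamma+\sqrt{L\Lambda^3/N_s})$. ∎

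**Runs in binary arrays.** The next lemma is the main tool for Proposition 3. It says that an array on which all monotone paths have nearly the same sum cannot alternate often.

Let $\psi_k(\theta)\in\{0,1\}$ for $1\le k\le P$ and $0\le\theta<T$. A *run* is an index $k$ together with a maximal interval on which $\psi_k=1$.

**Lemma 4.** *Let $\rho$ be the difference between the largest and smallest values of $\sum_k\psi_k(\theta_k)$ over $\theta_1\le\dots\le\theta_P$. Let $S=\sum_k\psi_k(0)$. The number of runs is at most $\rho T+(\rho+1)S$.*

*Proof.* Let $f_k^+(\theta)$ and $f_k^-(\theta)$ be the maximum and minimum of $\sum_{l\le k}\psi_l(\theta_l)$ over $\theta_1\le\dots\le\theta_k\le\theta$, with $f_0^\pm=0$. Both are nondecreasing in $k$. In $\theta$, the first is nondecreasing and the second is nonincreasing. Choosing $\theta_k=\theta$ shows that
$$f_k^+(\theta)-f_{k-1}^+(\theta)\ \ge\ \psi_k(\theta)\ \ge\ f_k^-(\theta)-f_{k-1}^-(\theta). \tag{7}$$
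So $\rho_k=f_k^+-f_k^-$ is nondecreasing in $k$ and $\theta$, with values in $\{0,\dots,\rho\}$.

Say that $(k,\theta)$ has *type* $v$ if $\rho_{k-1}(\theta)=\rho_k(\theta)=v$. At most $\rho T$ pairs have no type. For the others, equality holds throughout (7).

For given $k$ and $v$, the values of $\theta$ of type $v$ form an interval. By monotonicity, $f_k^\pm$ and $f_{k-1}^\pm$ are constant on it, and hence so is $\psi_k$. Call $(k,v)$ *active* if this interval is nonempty and $\psi_k=1$ there. Every run contains a pair without type or the interval of an active pair. It remains to show that each $v$ belongs to at most $S$ active pairs.

Let $(k,v)$ and $(k',v)$ be active, with $k<k'$, and take $\theta,\theta'$ in their intervals. If $\theta'\le\theta$, then $f_{k'-1}^-(\theta')\ge f_k^-(\theta)$. If $\theta'>\theta$, then $f_{k'-1}^+(\theta')\ge f_k^+(\theta)$, and subtracting $v$ gives the same inequality. In both cases
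$$f_{k'}^-(\theta')=f_{k'-1}^-(\theta')+1>f_k^-(\theta).$$
The active pairs with a given $v$ thus have distinct values $f_k^-(\theta)$, all in $\{1,\dots,S\}$. ∎

## 4 Convergence analysis

Let $R(\mathbf i,\mathbf j)=\{r:j_r\ne i_r\}$. For $R\subseteq\{1,\dots,s\}$, let $p_{R,\mathbf h}(\mathbf i)$ be the probability that the successor $\mathbf j$ of $\mathbf i$ has $R(\mathbf i,\mathbf j)=R$ and $j_r<h_r$ for all $r\in R$. For $A\ge1$ and $1\le q\le s$, consider the following assumptions.

- **(A1)** $V^*(\mathcal P\chi_{F_{\mathbf h}})\le1$ for all $\mathbf h$.
- **(A2)** $V^*(p_{R,\mathbf h})\le A$ for all $R$ and $\mathbf h$.
- **(A3)** $p(\mathbf i,\mathbf j)=0$ if $\#R(\mathbf i,\mathbf j)>q$.
- **(A4)** Each $E_r$ carries a measure $\nu_r$ of mass at most $A$ such that, from any state, the probability that coordinate $r$ changes to $g$ and some other coordinate also changes is at most $\nu_r\{g\}$.

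For $q=1$, (A4) is automatic, (A1) and (A2) are the variation hypotheses of [ELL08], and (A3) is condition (5) of that paper. As there, (A1) and the identity
$$\widehat\lambda_n-\lambda_n=(\widehat\lambda_n-\widehat\lambda_{n-1}\mathcal P)+(\widehat\lambda_{n-1}-\lambda_{n-1})\mathcal P$$
give, for all $\lambda_0$ and $\Xi_0$,
$$D^*(\Xi_n,\lambda_n)\le D^*(\Xi_0,\lambda_0)+\varepsilon(Y_1)+\dots+\varepsilon(Y_n).$$
It therefore suffices to bound $\varepsilon(Y)$.

**Proposition 1.** *Assume (A1)–(A4). For each $N$ and each of the following statements, there are a splitting and a layout for which it holds with any rule for ties and with $C=C(s,b,t,A)$.*

*(a) Every admissible net satisfies $\varepsilon(Y)\le CN^{-1/(q(s+1))}$.*

*(b) Every scrambled net satisfies $\mathbb E\,\varepsilon(Y)\le C(\log^3N/N)^{1/(qs+1)}$.*

*Proof.* Let $w\le N$ be a power of $b$, and cut each $E_r$ into cells by applying Lemma 2 to $\nu_r$. Group the successors of $\mathbf i$ by $R=R(\mathbf i,\mathbf j)$, and place the groups in $[0,1)$ in a fixed order.

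- If $R=\{r\}$, order the group by $j_r$. If it has no first element, assign its left endpoint to any of its members.
- If $\#R\ge2$, order the group lexicographically by the cells containing $(j_r)_{r\in R}$. Enumerate the successors with the same cells in any way.

Let $U_{R,\mathbf h}(\mathbf i)$ be the set of $u$ that produce the event defining $p_{R,\mathbf h}(\mathbf i)$. Then
$$\chi_{F_{\mathbf h}}(\mathbf j(\mathbf i,u))=\sum_R\chi_{\{i_r<h_r\text{ for all }r\notin R\}}\,\chi_{U_{R,\mathbf h}(\mathbf i)}(u),$$
so $\varepsilon(Y)\le\sum_R\sup_{\mathbf h}\Delta(U_{R,\mathbf h})$.

If $\#R\le1$, the set $U_{R,\mathbf h}(\mathbf i)$ is one interval, whose endpoints have variation at most $2^sA$. Lemma 3(a) bounds these terms by $C(\gamma+N_s^{-1/2})$.

Let $2\le\#R\le q$, and suppose first that no threshold $h_r$ with $r\in R$ divides a cell. This gives at most $(2w+1)^q$ different families $U_{R,\mathbf h}$. Each is a union of at most $L=(2w)^{q-1}$ intervals, one for each choice of cells in all but the last coordinate of $R$.

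An endpoint of such an interval is the probability of an initial part of our order. This part consists of some earlier groups and of at most $q$ boxes in the coordinates of $R$. The probability of each box is a signed sum of at most $2^q$ sequences $p_{R,\mathbf h'}$. Hence Lemma 3 applies with $B=(2^s+q2^q)A$.

For general $\mathbf h$, round the thresholds down and up to cell boundaries. This places $U_{R,\mathbf h}(\mathbf i)$ between two sets of the preceding kind, the smaller possibly empty. A divided cell is not a single point, so by (A4) their measures differ by at most $qA/w$.

Lemma 3 now gives, in the two cases,
$$\varepsilon(Y)\le C\big(w^{-1}+w^{q-1}\gamma+w^{q-1}N_s^{-1/2}\big),$$
$$\mathbb E\,\varepsilon(Y)\le C\Big(w^{-1}+w^{q-1}\gamma+\sqrt{w^{q-1}\log^3N/N_s}\Big).$$
For the second bound we used $\varepsilon(Y)\le1$ and the fact that the exceptional events have total probability at most $2^s(2w+1)^qN^{-s-1}\le C/w$.

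Take $N_1=\dots=N_{s-1}=w^q$. For (a), choose the largest $w$ with $w^{q(s+1)}\le N$, so that $N_s\ge w^{2q}$. For (b), choose the largest $w$ with $w^{qs+1}\log^3N\le N$, so that $N_s\ge w^{q+1}\log^3N$; if there is none, (b) is trivial. Each bound is then $O(1/w)$. ∎

Assumption (A4) is not needed if the chain has finitely many increments $\boldsymbol\xi$ and each $p(\mathbf i,\mathbf i+\boldsymbol\xi)$ has bounded variation. Placing the increments in a fixed order and applying Lemma 3(a) to each gives $\varepsilon(Y)=O(N^{-1/(s+1)})$ for a suitable splitting. So the expectation of [ELL08] is correct for such chains, which include the binomial lattice used there.

## 5 Examples

### 5.1 A bivariate lattice with state-dependent correlation

Let $\sigma:\mathbb Z^2\to\mathbb Z$. From $\mathbf i$, the walk moves to $\mathbf i+\boldsymbol\xi$, where $\boldsymbol\xi$ is uniform on the two elements of $\{1,2\}^2$ with
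$$\xi_1+\xi_2\equiv\sigma(\mathbf i)\pmod2. \tag{8}$$
Each coordinate is a binomial random walk, and $\sigma$ only sets the sign of their correlation.

For this example we allow more general algorithms. A *sort* is any deterministic rule that matches a list of $N$ states with $N$ labels. The state with label $\mathbf k$ is then moved by an arbitrary map $\Phi_{\mathbf k}$ satisfying $p(\mathbf i,\Phi_{\mathbf k}(\mathbf i))>0$. This covers every point set, every number of inputs per transition and every way of generating a successor from them. In Section 2, $\Phi_{\mathbf k}=\mathbf j(\cdot,u_{\mathbf k})$.

A *comparison sort* uses only the outcomes of comparisons between corresponding coordinates of the listed states. The batch sort with ties broken lexicographically is an example.

**Proposition 2.** *For every $\sigma$, the walk (8) satisfies (A1)–(A3) with $A=1$ and $q=2$. Moreover:*

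*(a) Let $\sigma(\mathbf i)=i_1i_2$. For every $N$, comparison sort and maps $\Phi_{\mathbf k}$, there are $\lambda_0$ and $\Xi_0$ with*
$$D^*(\Xi_0,\lambda_0)=0,\qquad D^*(\Xi_1,\lambda_1)\ge1/8.$$

*(b) Given an arbitrary sort for each $N$, there is one $\sigma$ for which the conclusion of (a) holds for all $N$ and all maps $\Phi_{\mathbf k}$.*

*(c) Let $\sigma(\mathbf i)=i_1i_2$ and $\eta_N\to0$. For each $N=b^m$, fix maps $\Phi_{\mathbf k}$ and a batch sort with lexicographic ties. There are one distribution $\lambda_0$ and initial lists with $D^*(\Xi_0,\lambda_0)\le1/N$ such that $D^*(\Xi_1,\lambda_1)\ge\eta_N$ for infinitely many $N$.*

The auxiliary sequences in the hypotheses of [ELL08] are constant for this walk, because both coordinates always change. The proof uses the parity obstruction behind the inequality of Clauser, Horne, Shimony and Holt [CHSH69].

*Proof.* If $i_r\ne h_r-2$, the event $i_r+\xi_r<h_r$ is certain or impossible. The marginal laws of $\boldsymbol\xi$ do not depend on $\sigma$, so $\mathcal P\chi_{F_{\mathbf h}}$ depends on $\sigma$ only through its value at $\mathbf h-(2,2)$, and not at all if a threshold is infinite. We may therefore compute it with a constant $\sigma$, and obtain an average of two orthant indicators. This proves (A1). Assumption (A2) follows, since $p_{R,\mathbf h}$ equals $\mathcal P\chi_{F_{\mathbf h}}$ for $R=\{1,2\}$ and vanishes otherwise.

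Let $K=5N^2$. Consider a grid with abscissas $x_0<\dots<x_{2K-1}$ and ordinates $y_0<\dots<y_{2K-1}$. Divide it into the $K^2$ rectangles $\{x_{2a},x_{2a+1}\}\times\{y_{2c},y_{2c+1}\}$. Suppose that $\sigma$ has an odd sum over the corners of each rectangle. For $\sigma=i_1i_2$, any grid of consecutive integers has this property.

A vertical side is *free* for $\mathbf k$ if $\Phi_{\mathbf k}$ gives different values of $\xi_1$ at its two ends. A horizontal side is free if $\Phi_{\mathbf k}$ gives different values of $\xi_2$. Every rectangle has a free side for every label. Otherwise the sum of $\xi_1+\xi_2$ over its corners would be even, contradicting (8).

A *segment* consists of $N$ collinear sides from consecutive rectangles. Fix two enumerations $\pi,\pi'$ of the labels. Give the $\ell$th side of a segment the label $\pi(\ell)$ if the segment is vertical and $\pi'(\ell)$ if it is horizontal. We claim that
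$$\text{some segment has at least }N/4\text{ sides that are free for their labels.} \tag{9}$$
There are at most $4K^2$ segments. In a rectangle with $N\le a,c<K-N$, each side receives each label in exactly one segment. Some segment thus has at least
$$\frac{N(K-2N)^2}{4K^2}\ge\frac N4-\frac15$$
free sides. Their number is an integer, so (9) follows.

(a) Form $\Xi_0$ by choosing one end of each side of a segment and listing these points in increasing order. A comparison sort labels all such vertical lists by one enumeration $\pi$, and all horizontal ones by one enumeration $\pi'$.

Take a segment given by (9), say on the line $i_1=x$, and put $\lambda_0=\widehat\lambda_0$. The half-plane $F=\{j_1<x+2\}$ has $\lambda_1(F)=1/2$ for every choice of ends. By changing the ends of the free sides, we obtain two values of $\widehat\lambda_1(F)$ that differ by at least $1/4$. One of them has an error of at least $1/8$. The horizontal case is symmetric.

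(b) We use the product Ramsey theorem [GRS90, Section 5.1]: given $n_1,n_2,K'$ and a number of colors, every coloring of $\binom X{n_1}\times\binom{X'}{n_2}$, with $X,X'$ large enough finite sets, becomes constant when $X,X'$ are restricted to suitable subsets of size $K'$.

Color each increasing list of $N$ states on a vertical or horizontal line by the enumeration that the sort gives it. Apply the theorem with $(n_1,n_2)=(1,N)$ and then $(N,1)$. We obtain a $2K\times2K$ grid on which all vertical lists have one color and all horizontal lists have one color. Choose these grids in disjoint regions for the different $N$, and put $\sigma(x_a,y_c)=ac$ on each. The proof of (a) then applies.

(c) For $j\ge1$, put $\kappa_j=(b-1)b^{-j}$. Choose increasing integers $m_j\ge j$ such that $N=b^{m_j}$ satisfies $\eta_N\le\kappa_j/8$. For this $N$, take the $\kappa_jN$ labels whose lexicographic ranks $\ell\in\{0,\dots,N-1\}$ satisfy
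$$1-b^{1-j}\le\ell/N<1-b^{-j}.$$
Applying (9) to these labels, in their order, gives a segment with $\kappa_jN$ sides, at least a quarter of them free. Choose each segment strictly above and to the right of the preceding one. Let $\lambda_0$ spread the mass $\kappa_j$ uniformly over the $2\kappa_jN$ ends in the $j$th segment.

The support of $\lambda_0$ is totally ordered, and each orthant meets it in an initial part. For any $N$, take as the $\ell$th initial state the quantile of order $(\ell+1/4)/N$ or $(\ell+3/4)/N$. Then $D^*(\Xi_0,\lambda_0)\le1/N$, and the batch sort gives the $\ell$th state the label of rank $\ell$. For $N=b^{m_j}$, these choices select the ends in the $j$th segment. As in (a), one choice gives an error of at least $\kappa_j/8\ge\eta_N$. ∎

### 5.2 A chain that alternates between two checkerboards

We return to the method of Section 2 and show that the exponent in Proposition 1(b) is optimal.

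**Proposition 3.** *Let $1\le q\le s$. For each $N=b^m$, there is a chain on $\mathbb Z^s$ satisfying (A1)–(A4) with $A=4^q$ such that*
$$\varepsilon(Y)\ge cN^{-1/(qs+1)}$$
*for every splitting, rule for ties, layout and admissible net. Here $c>0$ depends only on $s,b,t$.*

*Proof.* Let $w$ be the least positive multiple of 8 with $w^{qs+1}\ge N$. Since $w\le9N^{1/(qs+1)}$, it suffices to prove that $\varepsilon:=\varepsilon(Y)\ge c/w$.

*The chain.* Put $T=w^q/2$ and $H=TN$; both are even. The *level* of $\mathbf i$ is $\lfloor\max_ri_r/N\rfloor$. The sequence
$$\tau=\sum_{\theta=1}^T(-1)^\theta\chi_{F_{(\theta N,\dots,\theta N)}} \tag{10}$$
equals 1 on the odd levels between $0$ and $T-1$, and 0 elsewhere.

Let $G=\{H,\dots,H+w-1\}^q$ and $\mathbf z=(H+w,\dots,H+w)\in\mathbb Z^q$. For $e\in\{0,1\}$, let $\mu_e$ give mass $1/2$ to $\mathbf z$ and mass $w^{-q}$ to each point of $G$ whose coordinate sum has parity $e$. From $\mathbf i$, the chain redraws its first $q$ coordinates from $\mu_{\tau(\mathbf i)}$ and keeps the others.

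*The assumptions.* Assumption (A3) is clear. For (A4), use the marginals of $\mu_0+\mu_1$.

Write $\mu_e(\mathbf h)$ for the mass of $\{\mathbf g:g_r<h_r\text{ for }r\le q\}$. Then
$$\delta(\mathbf h):=\mu_0(\mathbf h)-\mu_1(\mathbf h)=w^{-q}\prod_{r\le q}\ \sum_{H\le g<\min(h_r,H+w)}(-1)^g\ \in\{0,w^{-q}\}.$$
If $\delta(\mathbf h)\ne0$, the point $\mathbf z$ is not counted, so $\mu_0(\mathbf h)\le1/2$. We have
$$\mathcal P\chi_{F_{\mathbf h}}=\big(\mu_0(\mathbf h)-\delta(\mathbf h)\tau\big)\chi_{\{i_r<h_r\text{ for }r>q\}}.$$
An intersection of orthants is an orthant. By (10), the variation is thus at most $\mu_0(\mathbf h)+T\delta(\mathbf h)\le1$, which is (A1).

For (A2), first consider the deterministic move that sets the first $q$ coordinates to $\mathbf g$. Its sequence $p_{R,\mathbf h}$ is zero or a product of $q$ indicators of events $i_r=g_r$ or $i_r\ne g_r$, so its variation is at most $3^q$. The same bound holds after averaging $\mathbf g$ over $\mu_0$. Where $\tau=1$, all $q$ coordinates change. Replacing $\mu_0$ by $\mu_\tau$ therefore only adds $-\delta(\mathbf h)\tau$ to the sequence for $R=\{1,\dots,q\}$. Hence $V^*(p_{R,\mathbf h})\le3^q+1/2$.

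We may assume that $\varepsilon\le1/4$. Testing with the half-space $\{j_1<H+w\}$ then shows that
$$\text{from any }N\text{ states, at least }N/4\text{ redrawn vectors lie in }G. \tag{11}$$

*Case 1: $N_r\le T/2$ for some $r$.* For arbitrary bits $e_{\mathbf k}$, put
$$i_{\mathbf k,r}=N(2k_r+e_{\mathbf k}),\qquad i_{\mathbf k,\ell}=k_\ell\quad(\ell\ne r).$$
The sort must give these states these labels, and $\tau(\mathbf i_{\mathbf k})=e_{\mathbf k}$. The measures $\mu_0$ and $\mu_1$ have disjoint supports in $G$. By (11), for at least $N/4$ labels the two values of $e_{\mathbf k}$ give different redrawn vectors.

Each such pair is separated by one of the $qw$ half-spaces $\{j_\ell<g\}$ with $\ell\le q$ and $H<g\le H+w$. Some half-space $F$ thus separates at least $N/(4qw)$ pairs. For each of them, changing $e_{\mathbf k}$ changes
$$\chi_F(\mathbf j(\mathbf i_{\mathbf k},u_{\mathbf k}))-\mathcal P\chi_F(\mathbf i_{\mathbf k}) \tag{12}$$
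by at least $1-w^{-q}\ge1/2$ in absolute value. The bits can be chosen separately, so $\varepsilon\ge1/(16qw)$.

In the remaining cases, $N_r>w^q/4$ for all $r$, and therefore
$$w^q/4<N_s\le4^{s-1}w^{q+1}. \tag{13}$$
We use the states
$$\mathbf i_{\mathbf k}=(k_1,\dots,k_{s-1},N\theta_{\mathbf k}),$$
where the levels $\theta_{\mathbf k}\in\{0,\dots,T-1\}$ are nondecreasing along each column. Every rule for ties returns this family. The levels in different columns can be chosen separately.

*Case 2: (13) holds and $q\ge2$.* Let $\mathbf x_{\mathbf k}(\theta)$ be the vector redrawn for label $\mathbf k$ at level $\theta$. For each column and each of the $qw$ hyperplanes $\{j_r=g\}$ with $r\le q$ and $H\le g<H+w$, form the binary array that records whether $\mathbf x_{\mathbf k}(\theta)$ lies in the hyperplane. We count the runs in all these arrays.

Suppose that $\mathbf x_{\mathbf k}(\theta)\in G$. Either $\theta=0$ or, by parity, $\mathbf x_{\mathbf k}(\theta-1)\ne\mathbf x_{\mathbf k}(\theta)$. In both cases a run starts at $(\mathbf k,\theta)$ in some array. Applying (11) with all states at level $\theta$, for each $\theta$, gives at least $TN/4$ runs.

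We now bound the quantities $\rho$ and $S$ of Lemma 4. Since $q\ge2$, each hyperplane has probability $1/(2w)$ under both $\mu_0$ and $\mu_1$. It is a difference of two nested orthants, so the number of successors in it is always within $2\varepsilon N$ of $N/(2w)$. For a given hyperplane, the sum of $\rho$ over the columns is therefore at most $4\varepsilon N$.

At level 0, all labels of a column have the same state. In its layout, the hyperplane corresponds to $w^{q-1}/2$ intervals of total length $1/(2w)$. By (1) and (13),
$$S\le\frac{N_s}{2w}+b^tw^{q-1}\le(4^{s-1}+b^t)T.$$
Also, the sum of $S$ over all arrays is at most $qN$. Summing the bound $\rho(T+S)+S$ of Lemma 4 gives
$$\frac{TN}4\le4qw\,\varepsilon N\,(1+4^{s-1}+b^t)T+qN.$$
Since $T\ge8^q/2\ge8q$, it follows that $\varepsilon\ge c/w$.

*Case 3: (13) holds and $q=1$.* The half-space $F=\{j_1<H+1\}$ has probability $1/w$ from the even levels and 0 from the odd levels. At the start of each column, form $K$ consecutive groups of $w/4$ labels, where
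$$K=\min\big(\lfloor4N_s/w\rfloor,\,T/2\big)\ge\frac{N_s}{4^sw}$$
by (13). For $0\le a<K$, put group $a$ at level $2a$ or $2a+1$. Put the remaining labels at level $T-1$.

The sum of (12) over a group is 0 at the odd level and belongs to $\mathbb Z-1/4$ at the even level. The total over all labels can therefore be varied by at least $(N/N_s)K/4$. Hence $\varepsilon\ge K/(8N_s)\ge c/w$. ∎

## 6 Conclusion

The exponent $1/(s+1)$ of [ELL08] is optimal for its algorithm under its hypotheses. If the restriction to one moving coordinate is deleted, no uniform convergence remains. If it is replaced by (A3) and (A4), the optimal worst-case exponent of the batch sort method is $1/(qs+1)$, with upper and lower bounds that differ by at most a factor of order $(\log N)^{3/(qs+1)}$. The lower bounds use unfavorable initial states, so they are compatible with the faster convergence seen in experiments.

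For $q\ge2$, we have not decided whether the logarithm is needed, or whether every admissible net can reach the optimal exponent without scrambling. The best exponent for other sorts under (A1)–(A4) is also left open.
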